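# Global Tracking Control of a Noisy Fish Schooling Model by an Arbitrarily Weak Common Stimulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the guidance of the fish schooling model of Gautrais et al. by one stimulus common to all $N$ fish. Repulsion, alignment, attraction, blind zones, the turning limit and noise are all retained. We assume unbounded three-dimensional water, a positive sensitivity for every fish, and a unimodal noise density bounded away from zero. From every initial state, a controller based on a three-dimensional prediction model makes the mass center track any reference slower than the drift speed of a lone fish. This speed limit is sharp. Apart from a decaying initial term, the mean error is at most $N^{O(\log N)}$ at all times, and it is asymptotically bounded independently of $N$. The proof shows that a steady stimulus dissolves every school. We further show that the fish separate under every controller that ignores their individual positions while they are out of each other's range. A common stimulus that uses these positions can hold every fish near its own reference, provided that the references have nearly the same constant velocity below the speed limit. For references separated by a sufficiently large polynomial in $N$, the long-run root-mean-square error is $O(\sqrt N)$, and this order is optimal.

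## 1. Introduction

Fish schools are a standard example of collective motion produced by local rules. Guiding them is also a practical problem, for instance when light is used to keep fish away from water intakes. A light cannot address individuals, and its effect on a fish may be much weaker than that of the fish's neighbors. It is therefore important to know what a weak common stimulus can achieve.

Ogura and Wakamiya [1] posed this question as a tracking problem for the model of Gautrais et al. [2], a refinement of the model of Couzin et al. [3]. They reduced the school to its mass center and a weighted mean direction, bounded the one-step reduction error, and demonstrated model predictive control (MPC) by simulation. Their bounds require that repulsion be inactive and that every fish have an alignment neighbor. They left open a tracking guarantee, the removal of the connectivity condition, robustness to flows and parameter errors, and the control of variables other than the mass center.

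We address these questions for the complete stochastic model, from an arbitrary initial state and over an infinite horizon. Throughout, the water is unbounded and three-dimensional, all sensitivities are positive, and the noise density is unimodal and bounded away from zero. The contributions are as follows.

First, we determine how fast the mass center can be guided. Let $v^*$ be the drift speed of a lone fish under a steady stimulus. Every reference with speed at most $s<v^*$ can be tracked by observing the mass center alone, whereas a point moving in a straight line at speed $v^*$ cannot be tracked by any controller. The main step is to show that a steady stimulus ends all interactions within $N^{O(\log N)}$ steps with probability at least $1/2$. The reason is that no fish can drift faster than a lone fish, so the school cannot recover members that get far enough ahead.

Second, we identify a cost of model reduction. If a controller ignores individual positions while the fish are out of each other's range, then all mutual distances tend to infinity almost surely.

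Third, we show that one stimulus can prevent this. It holds each fish near its own reference if the reference velocities lie in a ball of $\mathbb R^{3N}$ around a common velocity below the speed limit. The radius of the ball is independent of $N$. For polynomially separated references, the long-run root-mean-square error is $O(\sqrt N)$. We prove that both orders are optimal, for distinct constant velocities and for separated references, respectively.

Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 treat the mass center and the individual fish. Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2. Related Work

The closest work is [1]. Rigorous control results for flocks mostly concern smooth alignment models. Caponigro et al. [4] stabilized such models by acting on selected agents, and Happ et al. [5] obtained convergence rates for instantaneous rolling-horizon control of Cucker–Smale systems. Kyriakopoulos et al. [6] studied the response of an ordered flock to a weak field by hydrodynamic methods. We know of no earlier global tracking theorem for the models in [2, 3].

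Several authors have studied common inputs. Becker et al. [7] steered robots individually by exploiting differences in their turning rates. Shahrokhi et al. [8] controlled statistics of a particle swarm. Azuma et al. [9] combined a broadcast signal with random moves of the agents. Barel et al. [10] steered the centroid of a gathering swarm by stopping all agents when its random motion is unfavorable. Cao et al. [11] switched a common potential according to a fluctuating sum over Brownian particles. Our controller in Section 5 shares with [9–11] the idea of selecting favorable fluctuations. Here the rules of the agents cannot be designed, and interactions can override the input.

Our proofs also use several established ideas. Prescribing the noise for a finite time, as if it were a control, was used for the Vicsek model by Chen [12]. The exponent $\log^2N$ arises as in the problem of a diffusing lamb pursued by $N$ independent lions [13], although our pursuers interact. We use the Poisson equation and drift arguments for Markov chains [14], Esseen's Fourier method for concentration functions [15], and entropy bounds for semialgebraic classes [16, 17].

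## 3. Fish Schooling Model

### 3.1. Controlled Model

Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, let $\nu$ be its uniform probability measure, and write $\phi(x)=x/\|x\|$. There are $N\ge2$ fish, with positions $x_i(k)\in\mathbb R^3$ and directions $V_i(k)\in\mathbb S$. The initial state is deterministic and arbitrary. We take the distance covered in one step as the unit of length, so that
$$x_i(k+1)=x_i(k)+V_i(k).\tag{1}$$
The sets $\mathcal N_{r,i}$, $\mathcal N_{o,i}$ and $\mathcal N_{a,i}$ consist of the fish $j$ with $\angle(V_i,x_j-x_i)\le\psi$ whose distance from fish $i$ lies in $(0,r_r]$, $(r_r,r_o]$ and $(r_o,r_a]$, respectively. As in [1], the desired direction is
$$D_i=\begin{cases}-\sum_{j\in\mathcal N_{r,i}}\phi(x_j-x_i),&\mathcal N_{r,i}\ne\emptyset,\\[2pt] \sum_{j\in\mathcal N_{o,i}}V_j+\eta\sum_{j\in\mathcal N_{a,i}}\phi(x_j-x_i)+\xi_iu,&\text{otherwise.}\end{cases}\tag{2}$$
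Here $u=u(k)\in\mathbb S$ is the common stimulus, and the sensitivities $\xi_i>0$ are arbitrary.

Let $a\in(0,\pi)$ be the largest turn per step. Let $F(V,D)$ be $V$ rotated toward $D$ by the angle $\min(a,\angle(V,D))$, with $F(V,0)=V$. If $D$ is opposite to $V$, the rotation is toward the first coordinate vector not parallel to $V$. Fish $i$ first turns to $W_i(k)=F(V_i(k),D_i(k))$. Its new direction $V_i(k+1)$ is obtained by rotating $W_i(k)$ through a random angle toward a uniformly random direction. These rotations are independent and identically distributed.

**Assumption 3.1.** The randomly rotated vector $W$ has density $q(\angle(W,\cdot))$ with respect to $\nu$. The function $q$ is nonincreasing, is not almost everywhere constant, and satisfies $q\ge p$ for some $p\in(0,1)$.

We impose this assumption throughout. It holds for every von Mises–Fisher law, however concentrated.

Two fish are *in contact* if their distance is at most $r_a$. A *contact time* is a time at which some pair is in contact, and $K$ denotes the total number of contact times. Apart from its being a function of the current state and stimulus, we use only two properties of the turning rule:

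- **(P1)** $\angle(V_i,W_i)\le a$.
- **(P2)** $W_i=F(V_i,u)$ if fish $i$ is in contact with no other fish.

### 3.2. A Lone Fish

Let $Q$ be the transition operator of the random rotation. The direction of a lone fish has transition operator $P_uf(V)=Qf(F(V,u))$. Assumption 3.1 gives $Q\,\mathrm{id}=\lambda\,\mathrm{id}$ with $0<\lambda<1$, and
$$\operatorname{osc}(P_uf)\le(1-p)\operatorname{osc}f,\tag{3}$$
where $\operatorname{osc}f=\sup f-\inf f$. Hence $P_u$ has a unique invariant law $\pi_u$, which has a density. By symmetry, its mean is $v^*u$ for a number $v^*<1$ independent of $u$. Moreover,
$$v^*=\lambda\int u\cdot F(V,u)\,\pi_u(dV)>\lambda v^*,$$
so $v^*>0$.

### 3.3. Tracking Problems

Fix an integer $T\ge2$. A *controller* changes the stimulus only at the *sampling times* $0,T,2T,\dots$. It may use the history of the school and its own independent random draws. All references are deterministic.

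In the first problem, nonempty closed sets $\mathcal R(k)\subset\mathbb R^3$ are given, and the error is
$$e(k)=\operatorname{dist}(\bar x(k),\mathcal R(k)),\qquad \bar x=\frac1N\sum_ix_i.$$
The reference has *speed at most $s$* if consecutive sets are within Hausdorff distance $s$. The problem in [1] is the case $s=0$.

In the second problem, each fish has its own reference $z_i(k)$. With $g=(x_i-z_i)_i\in\mathbb R^{3N}$, the cost is
$$J=\limsup_{n\to\infty}\frac1{nN}\sum_{k<n}\mathbb E\|g(k)\|^2.$$

The letters $c$ and $C$, with or without subscripts, denote positive constants. Those without subscripts may change from line to line. Constants depend only on $q,p,a,r_a,T$ and, where present, the reference speed $s$ or the common velocity $w$. They do not depend on $N$, the initial state, or $\xi_i,\eta,\psi,r_r,r_o$.

## 4. Reduced-Order Control of the Mass Center

### 4.1. Reduction Error Analysis

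We predict the mass center by the three-dimensional model
$$\hat x(k+1)=\hat x(k)+v^*u(k).\tag{4}$$
The following theorem bounds its error over every horizon.

**Theorem 4.1.** *Let the stimulus be constant. There is an integer $\Theta\le\exp(C\log^2N)$ such that, from every initial state, with probability at least $1/2$ there is no contact at any time $k\ge\Theta$. Moreover, $\mathbb EK\le2\Theta$, and*
$$\mathbb E\|\bar x(k)-\bar x(0)-kv^*u\|\le C\sqrt{k/N}+C\Theta\qquad(k\ge0).\tag{5}$$

*Proof.* See Appendix C. ∎

### 4.2. Tracking Performance

The controller works in *epochs* $[t_j,t_{j+1})$, starting from $t_0=0$. It observes the mass center at time $t_j'=\max(t_j-T,0)$, which allows for the computation delay in [1]. Let $\zeta_j$ be a nearest point of $\mathcal R(t_j')$ to $\bar x(t_j')$, and let $d_j=e(t_j')$. The controller sets
$$t_{j+1}=t_j+T\bigl\lceil\sqrt{1+d_j}\,\bigr\rceil,\qquad u(k)=\phi(\zeta_j-\bar x(t_j'))\quad(t_j\le k<t_{j+1}),\tag{6}$$
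with an arbitrary fixed direction if $d_j=0$.

This direction solves the MPC problem for (4), started from the observation with the reference frozen, for every horizon up to $d_j/v^*$. Its computation requires no parameter of the school.

**Theorem 4.2.** *Let the reference have speed at most $s<v^*$, and put $\gamma=(v^*-s)/4$. Under (6), for every initial state and all $k,y\ge0$,*
$$\mathbb P\Bigl(e(k)>(e(0)-\gamma k)_++(1+y)\exp(C\log^2N)\Bigr)\le \exp(-y).\tag{7}$$
*Furthermore,*
$$\limsup_{k\to\infty}\mathbb P\bigl(e(k)>C(1+y)\bigr)\le \exp(-y),\qquad\limsup_{k\to\infty}\mathbb Ee(k)\le C.\tag{8}$$

*Proof.* See Appendix D. ∎

The speed limit cannot be improved.

**Proposition 4.3.** *If $\mathcal R(k)=\{kw\}$ and $\|w\|\ge v^*$, then $\sup_k\mathbb Ee(k)=\infty$ under every controller. This holds even if each fish receives its own stimulus.*

*Proof.* See Appendix A. ∎

**Remark 4.4.** Suppose that a deterministic, spatially uniform flow of speed at most $s'$ is added to (1). Theorem 4.2 remains valid with $s+s'$ in place of $s$, provided that $s+s'<v^*$. To see this, use coordinates moving with the water. The rule (6) is unchanged in these coordinates, so the flow need not be known.

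### 4.3. A Limitation of Reduced-Order Control

The controller (6) does not keep the fish together. The same is true of a large class of controllers.

**Definition 4.5.** A controller is *aggregate* if it uses only

1. the initial state and its own random draws,
2. the history of the mass center,
3. the individual directions at the sampling times so far, and
4. the complete history of the school up to the most recent contact time.

Such a controller may average the directions with any weights computed from the interaction network. The two reduced-order controllers of [1] are undefined when the network loses connectivity. They are aggregate under any completion that does not use individual positions when no pair is in contact.

**Theorem 4.6.** *Under every aggregate controller and from every initial state, almost surely $K<\infty$ and*
$$\min_{i\ne j}\|x_i(k)-x_j(k)\|\to\infty.$$

*Proof.* See Appendix B. ∎

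## 5. Control of Individual Fish

Theorem 4.6 suggests using weights that depend on the positions. We weight each fish by its displacement from its reference.

### 5.1. Prediction Model

Fix $w\in\mathbb R^3$ with $\|w\|<v^*$. Write $w=\|w\|\hat w$ with $\hat w\in\mathbb S$, and let $\varrho=(1-\beta)\nu+\beta\delta_{\hat w}$. Consider a lone fish whose stimulus is drawn independently from $\varrho$ in each sampling period. Its transition operator and mean displacement over one period are
$$S=\int P_u^T\,\varrho(du),\qquad m=\int\sum_{k<T}P_u^k\,\mathrm{id}\ \varrho(du),$$
where superscripts denote powers.

By (3), $S^nm$ converges geometrically to a constant vector, uniformly in $\beta\in[0,1]$. This vector is continuous in $\beta$ and, by symmetry, is a multiple of $\hat w$. It equals $0$ at $\beta=0$ and $Tv^*\hat w$ at $\beta=1$. We can therefore fix $\beta<1$ for which it equals $Tw$. Define the bounded functions
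$$\Phi=\sum_{n\ge0}(S^nm-Tw),\qquad \Psi(\cdot,u)=\sum_{k<T}P_u^k\,\mathrm{id}+P_u^T\Phi-\Phi-Tw.$$
Thus $\Psi(V,u)$ is the expected change of $x+\Phi(V)-kw$ for a lone fish over one period. Since $\Phi=m-Tw+S\Phi$,
$$\int\Psi(V,u)\,\varrho(du)=0\qquad(V\in\mathbb S).\tag{9}$$

The controller again works in epochs, the first of which starts at time $T$. At the start $t$ of an epoch, it records the weight $\alpha=g(t)$. It keeps this weight for
$$L=1+\lfloor\epsilon_0\|\alpha\|/N\rfloor$$
sampling periods, where $\epsilon_0$ is a small constant. At each sampling time, it draws two independent directions from $\varrho$ and applies the one that gives the smaller value of
$$Z(u)=\sum_i\alpha_i\cdot\Psi(V_i,u).\tag{10}$$
Unlike (6), this rule uses the current observation without a computation delay. It requires $2N$ evaluations of $\Psi$ and no interaction network.

### 5.2. Tracking Performance

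**Theorem 5.1.** *Let $\|w\|<v^*$. There are constants $\epsilon_0,\kappa,C>0$, independent of $N$, with the following property. Suppose that*
$$\sum_i\|z_i(k+1)-z_i(k)-w\|^2\le\kappa^2\qquad(k\ge0).\tag{11}$$
*Then the controller of Section 5.1 gives $J<\infty$ from every initial state. If also $\|z_i(k)-z_j(k)\|\ge CN^{15}$ for all $k$ and $i\ne j$, then $J\le CN$.*

*Proof.* See Appendix E. ∎

The fish may be identical. By placing the references on a moving cubic lattice, one keeps the long-run root-mean-square distance of the fish from the point $kw$ below $CN^{16}$. Condition (11) also allows the formation to rotate or deform at speed $\kappa/\sqrt N$ per fish.

The next theorem shows that the error bound and the radius in (11) have the right orders.

**Theorem 5.2.** *The following statements hold for every controller and every initial state.*

*(a) If $N\ge C$ and $\|z_i(k)-z_j(k)\|\ge N^2$ for all $k$ and $i\ne j$, then $J\ge cN$.*

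*(b) Suppose that $z_i(k)=z_i(0)+kw_i$ with distinct $w_i$, and that $J<\infty$. Then $\sum_i\|w_i-\bar w\|^2\le C$, where $\bar w=N^{-1}\sum_iw_i$ and $C$ does not depend on the $w_i$.*

*Proof.* See Appendix F. ∎

## 6. Discussion

The guarantees above rely on dispersal, and they do not assert that a compact, aligned school is maintained. The stimulus can be arbitrarily weak because, under (2), the response of a lone fish does not depend on the size of $\xi_i$. For weak noise, the constants can be very large. The reductions of [1] address the period during which the school remains connected, whereas our bounds must also cover its breakup.

We have not optimized the exponent in the separation $N^{15}$. We also do not know whether the bound $N^{O(\log N)}$ can be made polynomial for the particular rule (2).

The monotonicity of $q$ is used only to obtain $\lambda>0$ and Lemma A.1. A Gaussian rotation angle gives $\lambda>0$ and a density bounded below, but this density increases near the antipode. Theorems 4.6, 5.1 and 5.2 therefore hold for that law as well. Our proofs of Theorems 4.1 and 4.2 and Proposition 4.3 do not cover it.

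## 7. Conclusion

For the noisy schooling model in unbounded three-dimensional water, under Assumption 3.1, the drift speed of a lone fish is the exact speed limit for tracking by the mass center. Aggregate controllers suffice below this limit but necessarily lose the school. Position-dependent weights allow one stimulus to hold every fish near references satisfying (11), with the optimal error order $\sqrt N$ when the references are widely separated. Bounded domains, in which dispersed fish keep meeting, remain open.

## Appendix A. Preliminaries and Proof of Proposition 4.3

Since $q\ge p$, we can realize the noise as follows. For each $i$ and $k\ge1$, take an indicator $b_i(k)$ with mean $p$, a vector $U_i(k)$ with law $\nu$, and a random rotation corresponding to the density $(q-p)/(1-p)$. All these variables are independent. If $b_i(k)=1$, then $V_i(k)=U_i(k)$, and we say that the fish is *reset*. Otherwise, the rotation is applied to $W_i(k-1)$.

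Let $\mathcal F_k$ be generated by the noise up to time $k$ and the controller's draws before time $k$.

The *free continuation* from time $t$ uses the same noise and controller, but sets $W_i=F(V_i,u)$ for all fish from time $t$ on. When an aggregate controller is considered, item 4 of Definition 4.5 is frozen at time $t$. The free continuation agrees with the school up to and including the first contact time at or after $t$. Under a constant stimulus, each fish agrees with its free continuation up to and including its own first contact time at or after $t$.

Fix $u\in\mathbb S$. By (3), the series $\mathbf G_u=\sum_{n\ge0}(P_u^n\mathrm{id}-v^*u)$ converges and has norm at most $2/p$. The function $G_u=u\cdot\mathbf G_u$ satisfies
$$G_u(V)=u\cdot V-v^*+P_uG_u(V).\tag{A.1}$$
Define the *height* of fish $i$ by
$$h_i(k)=u\cdot x_i(k)-v^*k+G_u(V_i(k)).$$
The heights of two fish in contact differ by at most $r=r_a+4/p$.

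**Lemma A.1.** *Under any nonanticipating turning rule satisfying (P1),*
$$h_i(k)=h_i(0)+M_i(k)-B_i(k),$$
*where $M_i$ is a martingale, $B_i$ is predictable and nondecreasing, and both start at zero and have increments bounded by $C$. Under the constant stimulus $u$ and (P2), $B_i(k+1)=B_i(k)$ unless fish $i$ is in contact at time $k$. Given $\mathcal F_k$ and all $W_j(k)$, the heights at time $k+1$ are independent, and each has variance at least $c$.*

*Proof.* Call a function *monotone* if it is a nonincreasing function of the angle to $u$. Let $f$ be monotone and bounded. By symmetry, $Qf$ depends only on this angle. Suppose that $\angle(W,u)<\angle(W',u)$. Let $\iota$ be the reflection exchanging $W$ and $W'$, and let $H$ be the hemisphere of points closer to $W$. Since $u\in H$, both factors in
$$Qf(W)-Qf(W')=\int_H\bigl(q(\angle(W,y))-q(\angle(W',y))\bigr)\bigl(f(y)-f(\iota y)\bigr)\,\nu(dy)$$
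are nonnegative. Hence $Qf$ is monotone. Because $\angle(F(V,u),u)=(\angle(V,u)-a)_+$, so is $P_uf$. It follows that $G_u$ and $QG_u$ are monotone.

By (A.1), the mean increment of $h_i$, given the past and $W_i$, is
$$QG_u(W_i)-QG_u(F(V_i,u)).$$
It is nonpositive because $F(V_i,u)$ is closest to $u$ among the directions allowed by (P1). The Doob decomposition gives the first two assertions.

Finally, (A.1) shows that $G_u$ is strictly decreasing in the angle. Its variance under any law dominating $p\nu$ is at least $p\operatorname{Var}_\nu G_u>0$. ∎

*Proof of Proposition 4.3.* Define the heights with $u=\phi(w)$. Their average $\bar h$ is a supermartingale. Hence $\mathbb Ee(k)\ge(\|w\|-v^*)k-\|\bar x(0)\|-C$, which settles the case $\|w\|>v^*$.

If $\|w\|=v^*$ and $\sup_k\mathbb Ee(k)<\infty$, then $\bar h$ is bounded in $L^1$ and converges almost surely. Its bounded increments then tend to zero in $L^2$. This contradicts Lemma A.1, by which their second moments are at least $c/N$. ∎

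## Appendix B. Proof of Theorem 4.6

**Lemma B.1.** *Under an aggregate controller, the free continuation from a finite stopping time $t$ satisfies*
$$\mathbb P\bigl(\|x_i(t+n)-x_j(t+n)\|\le\rho\mid\mathcal F_t\bigr)\le C\rho^3n^{-3/2}$$
*for $i\ne j$, $\rho\ge1$ and $n\ge1$. Consequently, for this continuation,*
$$\mathbb P(\text{a contact occurs at some time}\ge t+n\mid\mathcal F_t)\le CN^2n^{-1/2}.\tag{B.1}$$

*Proof.* Condition on $\mathcal F_t$. For $t<k<t+n$ with $k\equiv1\pmod T$, define
$$Y_k=b_i(k)b_j(k)b_i(k+1)b_j(k+1)\bigl(U_i(k)-U_j(k)\bigr).$$
There are at least $n/T-2$ such vectors, and they are independent and identically distributed. Write $x_i(t+n)-x_j(t+n)=Y_*+\sum_kY_k$.

Suppose that the four indicators in $Y_k$ equal one, and exchange $U_i(k)$ with $U_j(k)$. This preserves the law of the noise. It changes neither the mass center nor any later direction, since both fish are reset at time $k+1$. As $k$ is not a sampling time, the controller's data and decisions are unchanged. The exchange thus reverses $Y_k$ and preserves $Y_*$ and the other summands. The difference of positions therefore has the law of $Y_*+\sum_k\varepsilon_kY_k$, where the $\varepsilon_k$ are independent uniform signs.

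Let $\zeta$ be an independent centered Gaussian vector with covariance $\rho^{-2}I$. Then
$$\mathbf 1_{\{\|y\|\le\rho\}}\le2\exp(-\|y\|^2/2\rho^2)=2\,\mathbb E\exp(\mathrm i\,\zeta\cdot y).$$
Averaging over the signs bounds the required probability by $2\,\mathbb E\prod_k|\cos(\zeta\cdot Y_k)|$. Since $|\cos x|\le1-(1-\cos2x)/4$,
$$\mathbb E\bigl[|\cos(\zeta\cdot Y_k)|\bigm|\zeta\bigr]\le1-\frac{p^4}4\left(1-\frac{\sin^2(2\|\zeta\|)}{4\|\zeta\|^2}\right)\le\exp\bigl(-c\min(\|\zeta\|^2,1)\bigr).$$
The density of $\zeta$ is at most $C\rho^3$. Integration gives the bound $C\rho^3n^{-3/2}+C\exp(-cn)$, which proves the first assertion. Summing over pairs and times gives (B.1). ∎

**Lemma B.2.** *There are an integer $n_1\le CN^5$ and a number $\delta\in(0,1)$ with $\log(1/\delta)\le CN^6\log N$ such that the following holds under every aggregate controller. After any finite stopping time $\sigma$, there is an event in $\mathcal F_{\sigma+n_1}$, of conditional probability at least $2\delta$, on which the free continuation from $\sigma+n_1$ has no contact with conditional probability at least $3/4$. Moreover, $\mathbb EK\le n_1/\delta$.*

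*Proof.* Choose $n_0\le CN^4$ so that the right-hand side of (B.1) is at most $1/4$ for $n=n_0$. Put $n_1=\lceil2N(r_a+2n_0)\rceil+2$ and $\delta=\frac12(p/4N)^{Nn_1}$.

Number the fish in increasing order of their first coordinates at time $\sigma+1$, which are known at time $\sigma$. At the times $\sigma+1,\dots,\sigma+n_1-1$, require fish $i$ to be reset to a direction whose first coordinate lies in $[(2i-1)/2N,\,2i/2N]$. Each requirement has probability $p/4N$.

On the resulting event, all distances at time $\sigma+n_1$ are at least $(n_1-1)/2N>r_a+2n_0$. No contact is possible during the next $n_0$ steps, and (B.1) covers the later times.

Finally, let $\sigma_1$ be the first contact time, and let $\sigma_{l+1}$ be the first contact time at or after $\sigma_l+n_1$. Given $\sigma_l<\infty$, the probability of $\sigma_{l+1}<\infty$ is at most $1-\delta$. Since $K\le n_1\#\{l:\sigma_l<\infty\}$, we obtain $\mathbb EK\le n_1/\delta$. ∎

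We can now prove Theorem 4.6. By Lemma B.2, the school almost surely agrees forever with its free continuation from some integer time. By Lemma B.1 and the Borel–Cantelli lemma, all distances tend to infinity almost surely in each of these countably many continuations. ∎

## Appendix C. Proof of Theorem 4.1

Let the stimulus be the constant $u$. A *group* is a set of at most $N$ fish that follow any $\mathcal F_k$-adapted turning rule satisfying (P1) and (P2), where only contacts within the group count. A fish *leads by $\ell$* if its height exceeds every other height in the group by at least $\ell$. The following two lemmas also hold conditionally after a stopping time.

**Lemma C.1.** *Let $\Delta=C_*N^{30}$ with $C_*$ sufficiently large. If a fish leads its group by $\Delta$, then the probability that it ever comes into contact with another member is at most $1/(4N)$.*

*Proof.* Call the leader fish 1, and subtract a constant from all heights so that $h_1(0)=0$. Then $h_i(0)\le0$ for all $i$. Since heights have bounded increments, fish 1 has no contact up to time $t_0=\lfloor c\Delta\rfloor$. We show that, for every integer $t\ge t_0$,
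$$\mathbb P(\text{the first contact of fish 1 lies in }(t,2t])\le CN^2t^{-0.1}.\tag{C.1}$$
Summing over $t=t_0,2t_0,4t_0,\dots$ then proves the lemma.

*Step 1: an interval with few contacts.* Call a contact of $i$ and $j$ at time $k$ *fast* if $B_i(k),B_j(k)\le t^{0.7}$. Put $X=h_i-h_j$ and $f(x)=\sqrt{1+x^2}$. The function $f$ is convex and 1-Lipschitz, and $f''$ is bounded below on bounded intervals. By Lemma A.1, the conditional mean of $f(X(k+1))-f(X(k))$ is therefore at least
$$c\,\mathbf 1_{\{|X(k)|\le r\}}-\bigl(B_i(k+1)-B_i(k)\bigr)-\bigl(B_j(k+1)-B_j(k)\bigr).$$
Let $\sigma$ be the smaller of $t$ and the first time at which $B_i$ or $B_j$ exceeds $t^{0.7}$. Summing over $k<\sigma$ shows that the expected number of fast contacts of this pair before $t$ is at most
$$C\,\mathbb E\bigl[|M_i(\sigma)|+|M_j(\sigma)|+B_i(\sigma)+B_j(\sigma)\bigr]\le Ct^{0.7}.$$
Let $n=\lceil t^{0.2}\rceil$. The interval $[0,t)$ contains $\lfloor t/n\rfloor$ disjoint intervals of length $n$. Hence some deterministic interval $[t_1,t_1+n)\subset[0,t)$ contains a fast contact with probability at most $CN^2t^{-0.1}$.

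By this estimate, Azuma's inequality and (B.1), the following three statements hold outside an event of probability $CN^2t^{-0.1}$:

1. There is no fast contact in $[t_1,t_1+n)$.
2. $|M_i(k)|\le t^{0.6}$ for all $i$ and all $k\le2t$.
3. The free continuation from $t_1$ has no contact at or after time $t_1+n$.

*Step 2: tracing a contact backward.* Suppose that these statements hold and that the first contact of fish 1 lies in $(t,2t]$. Let $\sigma_i$ be the first contact time of fish $i$ at or after $t_1$.

If $t_1+n\le\sigma_i<\infty$ and fish $j$ is in contact with $i$ at time $\sigma_i$, then $\sigma_j<\sigma_i$. Otherwise, both fish would still agree with their free continuations, contrary to statement 3. We thus obtain distinct fish $i_0=1,i_1,\dots,i_l$ with strictly decreasing times $\sigma_{i_0},\dots,\sigma_{i_l}$, such that $i_{j+1}$ is in contact with $i_j$ at time $\sigma_{i_j}$, and $\sigma_{i_l}<t_1+n$.

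By statement 1, the contact of $i_l$ at time $\sigma_{i_l}$ is not fast. One of its participants has height at most $t^{0.6}-t^{0.7}$, so
$$h_{i_l}(\sigma_{i_l})\le t^{0.6}-t^{0.7}+r.$$
By statement 2, no height rises by more than $2t^{0.6}$ over any subinterval of $[0,2t]$. Hence
$$h_{i_j}(\sigma_{i_j})\le h_{i_{j+1}}(\sigma_{i_{j+1}})+2t^{0.6}+r.$$
The chain has at most $N$ members, so $h_1(\sigma_1)\le-t^{0.7}+N(2t^{0.6}+r)$.

On the other hand, fish 1 has no contact before $\sigma_1$. Thus $B_1(\sigma_1)=0$ and $h_1(\sigma_1)\ge-t^{0.6}$. These bounds are incompatible when $t^{0.1}\ge CN$, which holds for large $C_*$. This proves (C.1). ∎

**Lemma C.2.** *From any state of a group, with probability at least $\exp(-C\log^2N)$ some fish leads by $\Delta$ within $C\Delta^2$ steps.*

*Proof.* Let fish 1 have the greatest initial height. We use two estimates.

First, condition on the entire noise sequence of fish 1. The other heights remain supermartingales, since their new noise is independent of this sequence. By Azuma's maximal inequality, with conditional probability at least $1/2$,
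$$\text{no other height exceeds its starting value by more than }C_0\sqrt{n\log N}\text{ during }n\text{ steps}.\tag{C.2}$$

Second, the height change $M(n)$ of a lone fish is a martingale with $cn\le\mathbb EM(n)^2\le Cn$ and $\mathbb EM(n)^4\le Cn^2$. Hölder's inequality gives $\mathbb EM(n)_+=\frac12\mathbb E|M(n)|\ge c\sqrt n$. The Paley–Zygmund and Doob inequalities then give, for every starting direction and every $n\ge1$,
$$\mathbb P\Bigl(M(n)\ge c_0\sqrt n,\ \min_{k\le n}M(k)\ge-C_1\sqrt n\Bigr)\ge c_0.\tag{C.3}$$

*Doubling a lead.* Let $l=\lceil C_2\log N\rceil$, and suppose that fish 1 leads by $\ell\ge\ell_0=\max(c_0l,3r)$. Put $n=\lceil(2\ell/(c_0l))^2\rceil$, so that
$$2\ell\le c_0l\sqrt n\le3\ell.$$
For sufficiently large $C_2$, both $C_1\sqrt n$ and $C_0\sqrt{ln\log N}$ are at most $\ell/4$.

Require the free continuation of fish 1 to satisfy the event in (C.3) in $l$ consecutive intervals of length $n$. This requirement depends only on its own noise. Require also (C.2) over these $ln$ steps. The joint probability is at least $c_0^l/2\ge N^{-C}$.

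On this event, induction on time shows that fish 1 keeps a lead of $\ell/2>r$, has no contact, and agrees with its free continuation. Its final lead is at least $\ell+2\ell-\ell/4\ge2\ell$. The time used is $ln\le C\ell^2$.

*Creating the first lead.* For $n=\lceil C_3\log N\rceil$ steps, require fish 1 to be reset into the cap $\{V:u\cdot V\ge(1+v^*)/2\}$. Its height then gains at least $(1-v^*)n/2-C$, regardless of contacts. Together with (C.2), this gives a lead of $\ell_0$ if $C_3$ is large. The probability is again at least $N^{-C}$.

At most $C\log N$ doublings now produce a lead of $\Delta$, in total time at most $C\Delta^2$. ∎

We can now prove Theorem 4.1. Construct a modified school with the same noise. As soon as a fish leads the unreleased fish by $\Delta$, *release* it. From then on it moves as a lone fish, and the unreleased fish ignore it. By repeated use of Lemma C.2, the expected time needed for $N-1$ releases is at most $\exp(C\log^2N)$. By Markov's inequality, there is $\Theta\le\exp(C\log^2N)$ such that they are completed by time $\Theta$ with probability at least $3/4$.

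At each release, the released fish and those still unreleased form a group, and they remain one under later releases. By Lemma C.1, with probability at least $3/4$ no released fish ever comes into contact with another member of its group. On this event no released fish has any further contact, because each pair is covered by its earlier-released member. The modified school then coincides with the true school. This proves the first assertion.

Restart this argument at the first contact time that comes at least $\Theta$ steps after the previous start. The number of starts has mean at most 2, so $\mathbb EK\le2\Theta$.

Finally, $x_i(k)-kv^*u+\mathbf G_u(V_i(k))$ has bounded increments whose conditional means vanish unless $k$ is a contact time. The centered increments of different fish are orthogonal. After averaging over $i$, the martingale part has second moment at most $Ck/N$, and the remaining part has norm at most $CK$. This proves (5). ∎

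## Appendix D. Proof of Theorem 4.2

For a state $X$ of the school, define
$$\Gamma_u(X)=\frac1N\sum_i\bigl(G_u(V_i)-\mathbb E^u_XB_i(\infty)\bigr),$$
where the expectation refers to the school started from $X$ under the constant stimulus $u$. Since $B_i(\infty)\le CK$, Theorem 4.1 gives $|\Gamma_u|\le b$ with $b=C\Theta\ge1$.

Under the controller (6), let $M$ be the process with increments
$$u(k)\cdot(\bar x(k+1)-\bar x(k))-v^*+\Gamma_{u(k)}(X(k+1))-\Gamma_{u(k)}(X(k)).$$
By Lemma A.1 and the Markov property, $M$ is a martingale. Its increments are bounded by $Cb$.

Let $t_j\le k\le t_{j+1}$, let $u$ be the stimulus of this epoch, and put $\omega=\bar x(k)-\bar x(t_j')$. Then $\|\omega\|\le C\sqrt{1+d_j}$. If $d_j\ge1$,
$$\|\bar x(k)-\zeta_j\|=\|\omega-d_ju\|\le d_j-u\cdot\omega+\frac{\|\omega\|^2}{2d_j}\le d_j-u\cdot\omega+C.$$
The resulting inequality also holds for $d_j<1$, since $\omega$ is then bounded. We also have $e(k)\le\|\bar x(k)-\zeta_j\|+s(k-t_j')$ and $|d_j-e(t_j)|\le2T$. Since the terms $\Gamma_u$ telescope within the epoch,
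$$e(k)\le e(t_j)-4\gamma(k-t_j)+M(t_j)-M(k)+C_1b.\tag{D.1}$$

Call an epoch *short* if $2\gamma(t_{j+1}-t_j)<C_1b$. By (6), the error at the end of a short epoch is at most $Cb^2$. Given $k$, let $t$ be the end of the last short epoch completed by time $k$, or let $t=0$ if there is none. Summing (D.1) from $t$ on gives
$$e(k)\le e(t)-2\gamma(k-t)+M(t)-M(k)+C_1b.$$
Therefore,
$$e(k)\le(e(0)-\gamma k)_++Cb^2+\max_{0\le t\le k}\{M(t)-M(k)-\gamma(k-t)\}.$$
By Azuma's inequality, the maximum exceeds $y\ge0$ with probability at most
$$\sum_{n\ge1}\exp\left(-\frac{(y+\gamma n)^2}{Cb^2n}\right)\le Cb^2\exp(-cy/b^2).$$
It follows that
$$\mathbb P\bigl(e(k)>(e(0)-\gamma k)_++Cb^3(1+y)\bigr)\le \exp(-y),\tag{D.2}$$
which proves (7).

Now consider the free continuation from the first epoch start after a time $n$. The same argument applies to it with $\Gamma_u=N^{-1}\sum_iG_u(V_i)$, and hence with $b=C$. Thus
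$$\limsup_{k\to\infty}\mathbb P\bigl(e(k)>C(1+y)\bigr)\le \exp(-y)+\mathbb P(\text{a contact occurs after time }n).$$
The controller (6) is aggregate, so the last term tends to zero as $n\to\infty$ by Theorem 4.6. This proves the first part of (8). The second follows by integrating over $y$, since (7) provides an integrable bound that is uniform in $k$. ∎

## Appendix E. Proof of Theorem 5.1

We first show that choosing between two directions gives a gain independent of $N$.

**Lemma E.1.** *Let $V_1,\dots,V_N,u',u''$ be independent. Suppose that the law of each $V_i$ dominates $p\nu$, and that $u',u''$ have law $\varrho$. There is a constant $c_1$ such that, for every fixed $\alpha$, the function (10) satisfies*
$$\mathbb E\min(Z(u'),Z(u''))\le-3c_1\|\alpha\|.$$

*Proof.* We claim that the quadratic form
$$\mathcal Q(y)=\int\operatorname{Var}_\nu\bigl(y\cdot\Psi(\cdot,u)\bigr)\,\varrho(du)$$
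is positive definite on $\mathbb R^3$. Suppose that $\mathcal Q(y)=0$ with $y\ne0$, and write $\varphi(V)=y\cdot V$. Since $\beta<1$, the function $y\cdot\Psi(\cdot,u)$ is almost everywhere constant for $\nu$-almost every $u$.

The expression $\Psi(V,u)-V+\Phi(V)$ depends on $V$ only through $F(V,u)$, which equals $u$ on the cap of radius $a$ about $u$. Hence $\varphi-y\cdot\Phi$ is almost everywhere constant on almost every such cap, and therefore on $\mathbb S$. Substituting into the definition of $\Psi$ shows that $\sum_{k=1}^TP_u^k\varphi$ is almost everywhere constant for almost every $u$.

Fix such a $u$. The operator $P_u$ has a transition density, so applying $I-P_u$ gives $P_u\varphi=P_u^TP_u\varphi$ almost everywhere. Iteration and (3) show that $P_u\varphi$ is almost everywhere constant. However, $P_u\varphi=\lambda\,y\cdot F(\cdot,u)$ is continuous on $\mathbb S\setminus\{-u\}$, and $F(\cdot,u)$ maps this set onto an open cap of radius $\pi-a$. This contradiction proves the claim.

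By homogeneity, assume $\|\alpha\|=1$, and put $X=Z(u')-Z(u'')$. Given $u',u''$, this is a sum of independent terms bounded by $C\|\alpha_i\|$, so its fourth central moment is at most $C$. Let $\sigma^2$ be its conditional variance. Hölder's inequality and $\mathbb E|X-\mathbb EX|\le2\mathbb E|X|$, both applied conditionally, give $\mathbb E[|X|\mid u',u'']\ge c\sigma^3$. By (9),
$$\mathbb E\sigma^2\ge2p\sum_i\mathcal Q(\alpha_i)\ge c.$$
Jensen's inequality gives $\mathbb E|X|\ge c$. By (9) again, the expected minimum equals $-\frac12\mathbb E|X|$. ∎

We can now prove the theorem.

*Step 1: drift.* For $\ell\ge1$, call $[\ell T,(\ell+1)T)$ period $\ell$. Let $I_\ell$ be the event that it contains a contact time, and put $\mathcal H_\ell=\mathcal F_{\ell T-1}$. The weight $\alpha^\ell$ in force during this period is $\mathcal H_\ell$-measurable, because positions are determined one step ahead. Define
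$$y_\ell=g(\ell T)+\bigl(\mathbb E[\Phi(V_i(\ell T))\mid\mathcal H_\ell]\bigr)_i,\qquad Y_\ell=\|y_\ell\|.$$
Take $\kappa=\min(1,c_1/T)$. In an epoch of $L$ periods,
$$\|y_{\ell+1}-y_\ell\|\le C\sqrt N,\qquad\|y_\ell-\alpha^\ell\|\le C\sqrt N\,L.\tag{E.1}$$

Suppose that $\|\alpha^\ell\|\ge N/\epsilon_0$. Then $\|y_\ell-\alpha^\ell\|\le C\epsilon_0\|\alpha^\ell\|/\sqrt N$. For small $\epsilon_0$, this implies $\|\alpha^\ell\|/2\le Y_\ell\le2\|\alpha^\ell\|$ and
$$Y_{\ell+1}-Y_\ell\le\phi(y_\ell)\cdot(y_{\ell+1}-y_\ell)+\frac{CN}{Y_\ell}\le\phi(\alpha^\ell)\cdot(y_{\ell+1}-y_\ell)+C\epsilon_0.$$
Fix $\epsilon_0\le1/2$ so small that the last term is at most $c_1$.

Given $\mathcal H_\ell$, the directions at time $\ell T$ satisfy the hypotheses of Lemma E.1. In the free continuation from $\ell T$, the mean change of $(x_i+\Phi(V_i)-kw)_i$ along $\phi(\alpha^\ell)$ is therefore at most $-3c_1$. By (11), the references contribute at most $\kappa T\le c_1$. Replacing the free continuation by the school changes the increment by at most $C\sqrt N\mathbf 1_{I_\ell}$. Hence
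$$\mathbb E[Y_{\ell+1}-Y_\ell\mid\mathcal H_\ell]\le-c_1+C\sqrt N\,\mathbb P(I_\ell\mid\mathcal H_\ell)\quad\text{if }\|\alpha^\ell\|\ge N/\epsilon_0.\tag{E.2}$$
In a free continuation, (E.2) holds without its last term.

*Step 2: finiteness of $J$.* If $\|\alpha^\ell\|<N/\epsilon_0$, then $Y_\ell\le C_0N$. Put $\tilde Y_\ell=(Y_\ell-C_0N)_+$, so that $\tilde Y_\ell\le2\|\alpha^\ell\|\le4\tilde Y_\ell+CN$. Taylor's formula gives
$$\tilde Y_{\ell+1}^3-\tilde Y_\ell^3\le3\tilde Y_\ell^2(Y_{\ell+1}-Y_\ell)+CN(\tilde Y_\ell+\sqrt N).$$
Since (E.2) applies whenever $\tilde Y_\ell>0$, we obtain, for all $\ell$,
$$\mathbb E[\tilde Y_{\ell+1}^3-\tilde Y_\ell^3\mid\mathcal H_\ell]\le-c\|\alpha^\ell\|^2+CN^2+C\sqrt N\|\alpha^\ell\|^2\,\mathbb P(I_\ell\mid\mathcal H_\ell).\tag{E.3}$$

If the weight of an epoch were kept forever, the rule (10) would be an aggregate controller for the school restarted at the beginning of that epoch. By Lemma B.2, the conditional mean number of contact times in an epoch is at most $n_1/\delta$.

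Put $R=C_1N^{3/2}n_1/\delta$. An epoch with $\|\alpha\|>R$ has at least $\epsilon_0C_1\sqrt N\,n_1/\delta$ periods. For large $C_1$, the expected sum of the last term of (E.3) over such an epoch is absorbed by half of the negative term.

Call period $\ell$ *bad* if $I_\ell$ occurs and $\|\alpha^\ell\|\le R$. Let $\mathcal B(n)$ count the bad periods among the first $n$. Sum (E.3) up to the first epoch start at or after period $n$. For large $n$, this stopping time is at most $Cn$, because $\|g(k)\|\le\|g(0)\|+3k\sqrt N$. Also, $\|g(k)\|\le C(\|\alpha^\ell\|+\sqrt N)$ throughout period $\ell$. Dividing by $nN$ gives
$$J\le CN+CR^2\limsup_{n\to\infty}\frac{\mathbb E\mathcal B(n)}n.\tag{E.4}$$
In particular, $J<\infty$.

*Step 3: return to small errors.* Put $\rho=C_2N^7$ with $C_2$ large. Call an epoch *central* if $\|\alpha\|<\rho$. A noncentral epoch has $L\ge\epsilon_0C_2N^6$ periods.

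Apply Lemma B.2 at the start of a noncentral epoch. The first $n_1$ steps change $Y$ by at most $CN^{11/2}$. In the subsequent free continuation, $Y$ has drift at most $-c_1$ per period, and its martingale part over the rest of the epoch has variance at most $CNL$. By Chebyshev's inequality, $Y$ falls by at least $c_1L/2$ over the epoch with conditional probability at least $3/4$. The continuation also coincides with the school with conditional probability at least $3/4$.

Since $L\ge\epsilon_0\|\alpha\|/N$, we conclude that, with probability at least $\delta$, the next weight has norm at most $(1-c/N)\|\alpha\|$. From an epoch with $\|\alpha\|\le R$, a central epoch is thus reached within $l=\lceil CN\log R\rceil$ epochs with probability at least $\delta^l$. Consequently, from any epoch start, the expected number of epochs with $\|\alpha\|\le R$ before the next central epoch is at most $l\delta^{-l}$. Each of them has at most $R$ periods.

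*Step 4: separated references.* Suppose that the references are separated by $d=C_3N^{15}$ with $C_3$ large. A contact implies $\|g\|\ge(d-r_a)/2$, so $I_\ell$ is impossible when $Y_\ell\le d/4$.

Divide time into *cycles*, each consisting of a central epoch and the noncentral epochs that follow it. During the central epoch and at its end, $Y\le3\rho$. From then until the cycle ends or $Y$ exceeds $d/4$, the last term of (E.2) vanishes. By (E.1) and Hoeffding's lemma, $\exp(cY_\ell/N)$ is a supermartingale during this time. A cycle therefore contains a contact with conditional probability at most $\exp(-cd/N)$.

At most $n$ cycles start in the first $n$ periods. Apply Step 3 after the first contact of each cycle, and also to the segment before the first cycle. This gives
$$\mathbb E\mathcal B(n)\le\bigl(1+n\exp(-cd/N)\bigr)(1+l\delta^{-l})R.$$
Both $\log R$ and $\log(1/\delta)$ are at most $CN^6\log N$, so
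$$\log\bigl(R^3(1+l\delta^{-l})\bigr)\le CN^{14}.$$
For large $C_3$, the last term of (E.4) is therefore at most $C$. Hence $J\le CN$. ∎

## Appendix F. Proof of Theorem 5.2

We first consider a free continuation, with its starting time relabeled as 0. For a fixed realization of the noise, let $V_i(k;\mathbf u)$ be the direction produced by a stimulus sequence $\mathbf u$. Let $a_i$ be the time elapsed at time $k$ since the last reset of fish $i$, counting time 0 as a reset. Then $\mathbb P(a_i\ge n)\le(1-p)^n$.

We use two published results.

- A family of sets defined by an existential formula over the reals, with $O(n)$ variables and $O(n)$ polynomial conditions of bounded degree, has Vapnik–Chervonenkis (VC) dimension at most a polynomial in $n$ [16, Section 2].
- Let a class of functions with values in $[-1,1]$ have subgraphs of VC dimension at most $D\ge1$. For any points $\omega_i$, real numbers $\theta_i$ and independent uniform signs $\varepsilon_i$,
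$$\mathbb E\sup_f\Bigl|\sum_i\varepsilon_i\theta_if(\omega_i)\Bigr|\le C\sqrt D\,\Bigl(\sum_i\theta_i^2\Bigr)^{1/2}.$$
This follows from [17, Theorem 2.6.7 and Corollary 2.2.8], applied to the probability measure proportional to $\sum_i\theta_i^2\delta_{\omega_i}$.

**Lemma F.1.** *For fixed noise and any $\alpha\in\mathbb R^{3N}$,*
$$\mathbb E_\varepsilon\sup_{\mathbf u}\Bigl|\sum_i\varepsilon_i\,\alpha_i\cdot V_i(k;\mathbf u)\Bigr|\le C\Bigl(\sum_i(1+a_i)^C\|\alpha_i\|^2\Bigr)^{1/2}.$$

*Proof.* Consider the fish with $a_i=n$ and $\alpha_i\ne0$. Their directions are obtained from their last reset directions by $n$ turns and rotations. Each step is a fixed semialgebraic map if the random angle is represented by its sine and cosine, and a rotation toward a parallel vector is taken to be the identity.

Thus $\phi(\alpha_i)\cdot V_i(k;\mathbf u)=f_{\mathbf u}(\omega_i)$, where $\omega_i$ lists $\phi(\alpha_i)$, the reset direction and the $n$ rotations. Only the last $n$ stimuli enter $f_{\mathbf u}$. With the intermediate directions as existential variables, the first result bounds the VC dimension of the subgraphs by $C(1+n)^C$.

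By the second result, these fish contribute at most $C(1+n)^C(\sum_{a_i=n}\|\alpha_i\|^2)^{1/2}$. Sum over $n$ and apply the Cauchy–Schwarz inequality with the weights $(1+n)^{-1}$. ∎

**Lemma F.2.** *There is $c_2\in(0,1)$ such that, if $L=\lfloor c_2N\rfloor\ge2$, every free continuation satisfies $\mathbb E\|x(L)-z\|^2\ge cN^2$ for every fixed $z\in\mathbb R^{3N}$.*

*Proof.* Define $\mu=(\mu_i)_i$ by
$$\mu_i=\sum_{k=1}^{L-1}b_i(k)b_i(k+1)U_i(k).$$
Then $\mathbb E\mu=0$ and $\mathbb E\|\mu\|^2=p^2N(L-1)$.

Fix $1\le k<L$. The inner product of $V_i(k)$ with the $k$th summand of $\mu_i$ has mean $p^2$. Let $\mu_i'$ be the sum of the other summands. The vectors $U_i(k')$ that contribute to $\mu_i'$ do not affect the function $V_i(k;\cdot)$, since each either lies in the future or is erased by the reset at time $k'+1$. Reversing all their signs, for any chosen set of fish, preserves the law of the noise and these functions, and it reverses the corresponding $\mu_i'$.

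We may therefore insert independent signs and apply Lemma F.1. Given all reset indicators, $\|\mu_i'\|^2$ has mean at most $L$. Hence
$$\mathbb E\Bigl|\sum_i\mu_i'\cdot V_i(k)\Bigr|\le\mathbb E\sup_{\mathbf u}\Bigl|\sum_i\varepsilon_i\,\mu_i'\cdot V_i(k;\mathbf u)\Bigr|\le C\sqrt{NL}.$$
Summing over $k$ gives
$$\mathbb E[\mu\cdot(x(L)-z)]\ge p^2N(L-1)-CL\sqrt{NL}\ge p^2NL/4$$
if $c_2$ is small. The Cauchy–Schwarz inequality yields $\mathbb E\|x(L)-z\|^2\ge p^2NL/16$. ∎

*Proof of (a).* Write $\mathcal E_k=\mathbb E\|g(k)\|^2$, and let $N$ be so large that $L\ge2$ and $N^2\ge2r_a$. A contact at time $k$ implies $\|g(k)\|^2\ge N^4/8$, so it has probability at most $8\mathcal E_k/N^4$.

At time $t+L$, the positions of the school and of its free continuation from $t$ differ by at most $2L\sqrt N$. They agree unless there is a contact in $[t,t+L)$. Lemma F.2, applied conditionally on $\mathcal F_t$, gives
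$$cN^2\le2\mathcal E_{t+L}+\frac{64L^2}{N^3}\sum_{k=t}^{t+L-1}\mathcal E_k.$$
Averaging over $t$ and using $L\le N$, we obtain $cN^2\le66NJ$. ∎

*Proof of (b).* Put $\alpha_i=w_i-\bar w$, and consider a free continuation. Replacing its starting directions by one common direction changes $V_i(k;\cdot)$ only if fish $i$ has not been reset, which has probability $(1-p)^k$.

After this replacement, the functions $V_i(k;\cdot)$ are independent and identically distributed. Since $\sum_i\alpha_i=0$, the sum $\sum_i\alpha_i\cdot V_i(k;\mathbf u)$ has mean zero for each fixed $\mathbf u$. Symmetrization and Lemma F.1 bound its expected supremum by $C\|\alpha\|$. Every free continuation therefore satisfies
$$\mathbb E[\alpha\cdot(x(k)-x(0))]\le C\|\alpha\|(k+\sqrt N).\tag{F.1}$$

We return to the school. Since $J<\infty$, summation by parts gives $\sum_{k\ge1}\mathcal E_k/k^2<\infty$. The references separate linearly in time, so Markov's inequality shows that the contact probabilities are summable. Hence the probability $\theta_t$ of a contact at or after time $t$ tends to zero. Comparing the school with its free continuation from $t$ and using (F.1), we obtain
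$$\mathbb E[\alpha\cdot(x(k)-x(t))]\le C\|\alpha\|(k+\sqrt N)+2k\sqrt N\,\|\alpha\|\,\theta_t.$$
Divide by $k$, and let $k\to\infty$ along a subsequence on which $\mathcal E_k$ is bounded. The left-hand side tends to $\sum_i\alpha_i\cdot w_i=\|\alpha\|^2$. Letting $t\to\infty$ gives $\|\alpha\|\le C$. ∎
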